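# How Many Kernel Functions Does Rare Class Ranking Need? A Square-Root Law and Matching Lower Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract**

RankRC reduces the cost of kernel ranking on unbalanced data by centering kernel functions only at the $m_+$ rare training points. We determine how many training points are needed as centers in the worst case, for kernels that are squares of normalized kernels. These include the Gaussian and Laplace kernels. If the data can be ranked with margin $\gamma$, then $m_+(m_++1)+8\sqrt{m_+}/\gamma$ centers suffice to rank them perfectly, whatever the dimension and the size of the majority class. General kernels can require order $\gamma^{-2}$ centers even when $m_+=2$. Conversely, for every $\epsilon\in(0,1/2)$ there is $c>0$ such that, for large $m_+$ and $\gamma\le c/\sqrt{m_+}$, some high-dimensional dataset has Gaussian margin $\gamma$, yet every hypothesis with at most $c\sqrt{m_+}/\gamma$ training points as centers has training AUC at most $1/2+\epsilon$. For large $m_+$ and $\gamma\le1/2$, the worst case over square kernels is of order $\min\{\gamma^{-2},\,m_+^2+\sqrt{m_+}/\gamma\}$. We also show that, with $n\ge2m_+(m_++1)$ well-chosen centers, the restricted RankSVM solution is within $O(m_+^{1/4}\lambda^{-3/4}n^{-1/2})$ of the full solution in norm, where $\lambda$ is the regularization parameter. This is tight for the Gaussian kernel when $\lambda\le1/(4m_+)$ and $n\ge\sqrt{m_+/\lambda}$.

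*Keywords:* rare class, AUC, ranking svm, Nyström method, sparse kernel expansion, lower bound

## 1. Introduction

In applications such as fraud screening and hospital admission prediction, the cases of interest form a small part of a large dataset. RankSVM (Herbrich et al., 2000) suits these problems because its loss is a convex surrogate for the area under the ROC curve (AUC). However, its solution may involve a kernel function at every training point. This has motivated methods that keep few centers, chosen either greedily (Kakkar et al., 2017) or from the rare class alone, as in LAGO (Zhu et al., 2006) and RankRC (Tayal et al., 2015).

Tayal et al. (2018) analyze the effect of restricting RankSVM to a subset of centers. For a normalized kernel, they bound the change in the hypothesis by $(2/\lambda)\sqrt{p_++p_-}$, where $p_+$ and $p_-$ are the fractions of rare and majority points left out. This favors rare centers, but the bound remains of order $1/\lambda$ until most of the majority class is included. It therefore leaves open the question behind RankRC: does a small rare class guarantee a small model?

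The strongest general results that we know of ignore the class sizes. The perceptron ranks data of margin $\gamma$ using $O(\gamma^{-2})$ centers (Novikoff, 1962), and Cotter et al. (2013) show that this order of sparsity is optimal for classification. Stochastic subgradient descent comes within $O(1/(\lambda n))$ of the optimal objective using $O(n)$ centers (Lacoste-Julien et al., 2012). Related lower bounds are known for Nyström matrix approximation (Jin et al., 2011) and for low-rank kernel ridge regression (Cesa-Bianchi et al., 2015). Other guarantees depend on the approximation error of the whole kernel matrix (Cortes et al., 2010; Bae and Shin, 2025), or gain from eigenvalue decay of the whole distribution (Della Vecchia et al., 2020). These do not exploit the size of the rare class.

We show that, for the Gaussian kernel and small margins, the answer is the geometric mean of the $m_+$ centers used by RankRC and the classical $\gamma^{-2}$. Our results are the following.

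- For squares of normalized kernels, $m_+(m_++1)+8\sqrt{m_+}/\gamma$ centers suffice for perfect ranking at margin $\gamma$ (Theorem 2). This also holds with multiple ordinal levels.
- For the same kernels, one subset of fewer than $m_+(m_++1)+n$ centers gives objective error at most $16\sqrt{m_+/\lambda}/n$ for all $\lambda$ at once (Theorem 4). Neither this bound nor the previous one needs separability beyond what is stated, or any assumption on the majority class.
- For the Gaussian kernel, large $m_+$ and $\gamma\le c/\sqrt{m_+}$, we construct data of margin $\gamma$ on which all hypotheses with $c\sqrt{m_+}/\gamma$ centers rank at nearly chance level or worse (Theorem 5). The centers may be any training points and the coefficients are unrestricted.
- The objective error bound is tight for the Gaussian kernel when $\lambda\le1/(4m_+)$ and $n\ge\max\{m_+(m_++1),\sqrt{m_+/\lambda}\}$ (Theorem 6). Two further examples show that the assumption on the kernel and the additive term of order $m_+^2$ cannot simply be dropped (Proposition 7).

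Section 2 fixes notation and introduces square kernels. Sections 3 and 4 prove the upper and lower bounds. Section 5 combines them into a worst-case formula, and Section 6 discusses what remains open.

## 2. Ranking Loss, Subset Representations, and Square Kernels

### 2.1. RankSVM with a subset of centers

Consider training points $\mathbf x_1,\dots,\mathbf x_m$ with ordinal labels $y_j\in\{0,1,2,\dots\}$. The majority class is $I_-=\{j:y_j=0\}$, and the rare points are $I_+=\{j:y_j>0\}$. Both sets are nonempty, and $m_+=|I_+|$. The data are *biclass* if all labels are 0 or 1. Let $\mathcal P=\{(i,j):y_i>y_j\}$.

Let $k$ be a positive semi-definite kernel that is normalized, meaning $k(\mathbf x,\mathbf x)=1$. Write $\phi$ for a feature map and $\phi_j=\phi(\mathbf x_j)$. A vector $\mathbf w$ defines the hypothesis $f(\mathbf x)=\langle\mathbf w,\phi(\mathbf x)\rangle$. RankSVM computes the minimizer $\mathbf w^*$ of

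$$F(\mathbf w)=\frac1{|\mathcal P|}\sum_{(i,j)\in\mathcal P}\max\{0,\,1-\langle\mathbf w,\phi_i-\phi_j\rangle\}+\frac\lambda2\|\mathbf w\|^2 .$$

For a set of centers $\mathcal R\subseteq\{1,\dots,m\}$, let $\mathcal S_{\mathcal R}=\operatorname{span}\{\phi_j:j\in\mathcal R\}$, and let $Q_{\mathcal R}$ project onto its orthogonal complement. Let $\mathbf w_{\mathcal R}$ minimize $F$ over $\mathcal S_{\mathcal R}$. RankRC is the case $\mathcal R=I_+$. By normalization and strong convexity, the corresponding hypotheses satisfy, for all $\mathbf x$,

$$|f_{\mathcal R}(\mathbf x)-f^*(\mathbf x)|^2\le\|\mathbf w_{\mathcal R}-\mathbf w^*\|^2\le\frac2\lambda\big(F(\mathbf w_{\mathcal R})-F(\mathbf w^*)\big).\tag{1}$$

The AUC of $f$ is the fraction of pairs $(i,j)\in\mathcal P$ with $f(\mathbf x_i)>f(\mathbf x_j)$, with ties counted as one half. A hypothesis *ranks perfectly* if its AUC is 1. The data have *margin* $\gamma$ if some $\mathbf w$ with $\|\mathbf w\|\le1$ satisfies $\langle\mathbf w,\phi_i-\phi_j\rangle\ge\gamma$ on $\mathcal P$. In that case,

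$$1-\operatorname{AUC}(f^*)\le F(\mathbf w^*)\le F(\mathbf w/\gamma)\le\frac{\lambda}{2\gamma^2}.\tag{2}$$

### 2.2. Square kernels

We call $k$ a *square kernel* if $k=q^2$ for a normalized positive semi-definite kernel $q$. Gaussian and Laplace kernels are squares of wider kernels of the same family. Rational quadratic kernels and normalized polynomial kernels of even degree are also squares.

Choose unit vectors $\psi_j\in\mathbb R^m$ with $\psi_i^T\psi_j=q(\mathbf x_i,\mathbf x_j)$. On the training set we may then take $\phi_j=\psi_j\psi_j^T$, in the space of symmetric matrices with the trace inner product. For a subspace $V\subseteq\mathbb R^m$ of dimension $r\ge1$ with orthogonal projector $\Pi$, define

$$\rho_j=\|\psi_j-\Pi\psi_j\|^2=1-\langle\Pi,\phi_j\rangle .\tag{3}$$

The quantity $\rho_j$ is the reconstruction error used for novelty detection by Hoffmann (2007) and for support estimation by De Vito et al. (2014). It is also a sum-of-squares model in the sense of Marteau-Ferey et al. (2020).

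The point for us is that $\Pi$ is itself a hypothesis, of norm $\sqrt r$. If $V$ is spanned by the rare $\psi_i$, this hypothesis equals 1 at every rare point and $1-\rho_j$ elsewhere. Adding a multiple of it increases the margin of exactly those majority points that are hard to approximate.

## 3. Upper Bounds for Square Kernels

We begin with a set of centers whose approximation error is controlled by (3). It is selected by a penalized form of the maximal volume principle (Goreinov and Tyrtyshnikov, 2001).

**Lemma 1.** *For a square kernel and a subspace $V$ of dimension $r$, there is a set $\mathcal R_0$ with $|\mathcal R_0|\le r(r+1)$ such that*
$$\|Q_{\mathcal R_0}\phi_j\|^2\le8\rho_j,\qquad j=1,\dots,m.$$

PROOF. Let $E$ be the space of symmetric matrices $A$ with $A=\Pi A\Pi$. It has dimension $r(r+1)/2$. The projection of $\phi_j$ onto $E$ is $\Pi\phi_j\Pi$, so
$$\operatorname{dist}(\phi_j,E)^2=1-(1-\rho_j)^2\le2\rho_j .$$

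Let $B$ index a basis of $\operatorname{span}\{\phi_j:\rho_j=0\}$, which is a subspace of $E$. For $\rho_j>0$, put $\mathbf v_j=Q_B\phi_j/\sqrt{\rho_j}$. Each $\mathbf v_j$ has squared distance at most 2 from $Q_BE$, a space of dimension $D=r(r+1)/2-|B|$.

Choose $T\subseteq\{j:\rho_j>0\}$ to maximize $8^{-|T|}\det\Gamma_T$, where $\Gamma_T$ is the Gram matrix of $(\mathbf v_j)_{j\in T}$ and the empty set has value 1. Adding an index $j$ multiplies the determinant by the squared distance from $\mathbf v_j$ to the current span. By maximality, all these squared distances are at most 8. Hence $\mathcal R_0=B\cup T$ satisfies the required inequality.

It remains to bound $n=|T|$. Comparing $T$ with $T\setminus\{j\}$ gives $(\Gamma_T^{-1})_{jj}\le1/8$, so $\operatorname{tr}\Gamma_T^{-1}\le n/8$. Suppose $n>D$. Splitting the vectors along $Q_BE$ and its complement writes $\Gamma_T$ as a positive semi-definite matrix of rank at most $D$ plus one of trace at most $2n$. Take orthonormal vectors $\mathbf b_1,\dots,\mathbf b_{n-D}$ in the null space of the first matrix. Two applications of Cauchy–Schwarz give
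$$\frac n8\ge\sum_l\mathbf b_l^T\Gamma_T^{-1}\mathbf b_l\ge\sum_l\frac1{\mathbf b_l^T\Gamma_T\mathbf b_l}\ge\frac{(n-D)^2}{2n}.$$
Thus $n\le2D$ in all cases, and $|\mathcal R_0|\le|B|+2D\le r(r+1)$. □

We now enlarge $\mathcal R_0$ by the orthogonal greedy algorithm (DeVore and Temlyakov, 1996). The target of the approximation is the given hypothesis plus a multiple of $\Pi$.

**Theorem 2.** *Let $k$ be a square kernel. For every $\mathbf w$ and every integer $n\ge1$, there are a set $\mathcal R$ with $|\mathcal R|<m_+(m_++1)+n$ and a vector $\bar{\mathbf w}\in\mathcal S_{\mathcal R}$ with $\|\bar{\mathbf w}\|\le2\|\mathbf w\|$ such that*
$$\langle\bar{\mathbf w},\phi_i-\phi_j\rangle\ge\langle\mathbf w,\phi_i-\phi_j\rangle-\frac{8\sqrt{m_+}\,\|\mathbf w\|}{n},\qquad(i,j)\in\mathcal P.\tag{4}$$
*In particular, data with margin $\gamma$ can be ranked perfectly with at most $m_+(m_++1)+8\sqrt{m_+}/\gamma$ centers.*

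PROOF. We may assume that $\mathbf w$ is nonzero and lies in the span of the $\phi_j$. Take $V=\operatorname{span}\{\psi_i:i\in I_+\}$, so that $r\le m_+$ and $\rho_i=0$ on $I_+$. Set
$$t=\|\mathbf w\|/\sqrt{m_+},\qquad\mathbf u=\mathbf w+t\Pi,\qquad\delta=2\|\mathbf w\|/\sqrt n .$$
Then $\|\mathbf u\|\le2\|\mathbf w\|$.

Start with $\mathcal R=\mathcal R_0$ from Lemma 1. While some $j$ violates
$$|\langle Q_{\mathcal R}\mathbf u,\phi_j\rangle|\le\delta\sqrt{8\rho_j},\tag{5}$$
add such a $j$ to $\mathcal R$. Each addition reduces $\|Q_{\mathcal R}\mathbf u\|^2$ by
$$\frac{\langle Q_{\mathcal R}\mathbf u,\phi_j\rangle^2}{\|Q_{\mathcal R}\phi_j\|^2}>\delta^2\ge\frac{\|\mathbf u\|^2}n .$$
The process therefore stops after fewer than $n$ additions.

Let $\bar{\mathbf w}=\mathbf u-Q_{\mathcal R}\mathbf u$, so $\|\bar{\mathbf w}\|\le\|\mathbf u\|$. By (3) and (5), $\langle\bar{\mathbf w},\phi_i\rangle=\langle\mathbf w,\phi_i\rangle+t$ for $i\in I_+$. For every $j$,
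$$\langle\bar{\mathbf w},\phi_j\rangle\le\langle\mathbf w,\phi_j\rangle+t-t\rho_j+\delta\sqrt{8\rho_j}\le\langle\mathbf w,\phi_j\rangle+t+\frac{2\delta^2}t .$$
The first index of each pair in $\mathcal P$ is rare, and $2\delta^2/t=8\sqrt{m_+}\|\mathbf w\|/n$. This proves (4). For the last claim, take $n=\lfloor8\sqrt{m_+}/\gamma\rfloor+1$. □

Inequality (4) does not require separable data. It shows that any nonincreasing Lipschitz ranking loss is preserved up to $O(\sqrt{m_+}\|\mathbf w\|/n)$.

To compare $\mathbf w_{\mathcal R}$ with $\mathbf w^*$ at the same value of $\lambda$, we need a spectral selection lemma. It is an application of the barrier method of Batson et al. (2012); see also Cai et al. (2023). We claim no novelty for it and include the short proof.

**Lemma 3.** *Let $\mathbf v_1,\dots,\mathbf v_m$ have norm at most 1, and let $(p_j)$ be a probability vector. For each integer $n\ge1$ there is a set $T$ with $|T|<n$ such that*
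$$\sum_jp_j\langle\mathbf u,\mathbf v_j\rangle^2\le\|\mathbf u\|^2/n$$
*for every $\mathbf u$ orthogonal to all $\mathbf v_j$ with $j\in T$.*

PROOF. After $s$ selections, replace the vectors by their projections onto the orthogonal complement of those selected. Let $A=\sum_jp_j\mathbf v_j\mathbf v_j^T$ have eigenvalues $a_l$. We maintain
$$I-sA\succ0,\qquad\sum_l\frac{a_l}{1-sa_l}\le1.$$
This holds at $s=0$. It implies $a_l\le1/(s+1)$, so we can stop at $s=n-1$.

Suppose $s<n-1$. If $A$ has rank at most one, at most one more selection makes it zero, and we are done. Otherwise $a_l<1/(s+1)$ for all $l$, so $H=(I-(s+1)A)^{-1}\succ0$. Let $b_l=a_l/(1-(s+1)a_l)$ be the eigenvalues of $AH$.

If we select $\mathbf v\ne0$, the compression of $H^{-1}$ to $\mathbf v^\perp$ is positive definite, with inverse $H-H\mathbf v\mathbf v^TH/(\mathbf v^TH\mathbf v)$. The new value of the sum is therefore
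$$\sum_lb_l-\frac{\mathbf v^THAH\mathbf v}{\mathbf v^TH\mathbf v}.$$
The $p_j$-averages of this numerator and denominator are $\sum b_l^2$ and $\sum b_l$. Some $\mathbf v_j$ thus gives a value of at most $\sum b_l-\sum b_l^2/\sum b_l$. Since $b_l/(1+b_l)=a_l/(1-sa_l)$, Cauchy–Schwarz yields
$$\Big(\sum b_l\Big)^2\le\sum\frac{b_l}{1+b_l}\cdot\sum b_l(1+b_l)\le\sum b_l+\sum b_l^2 .$$
The new value is at most 1, as required. □

Let $\pi_j$ be the fraction of pairs in $\mathcal P$ that contain $j$, so that $\sum_j\pi_j=2$. For a subspace $V$, define $\bar\rho=\sum_{i\in I_+}\pi_i\rho_i$. On biclass data, this is the mean of $\rho_i$ over the rare class.

**Theorem 4.** *Let $k$ be a square kernel, let $V$ have dimension $r$, and let $n\ge1$ be an integer. There is a set $\mathcal R$ with $|\mathcal R|<r(r+1)+n$ such that, for every $\lambda>0$,*
$$F(\mathbf w_{\mathcal R})-F(\mathbf w^*)\le\frac{16}n\left(\sqrt{\frac r\lambda}+\frac{2\bar\rho}\lambda\right).\tag{6}$$
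*In particular, some set with $|\mathcal R|<m_+(m_++1)+n$ gives objective error at most $16\sqrt{m_+/\lambda}/n$ and*
$$\sup_{\mathbf x}|f_{\mathcal R}(\mathbf x)-f^*(\mathbf x)|\le\|\mathbf w_{\mathcal R}-\mathbf w^*\|\le\frac{6\,m_+^{1/4}}{\lambda^{3/4}\sqrt n}.\tag{7}$$

PROOF. Take $\mathcal R_0$ from Lemma 1. Put $\mathbf v_j=Q_{\mathcal R_0}\phi_j/\sqrt{8\rho_j}$, with $\mathbf v_j=0$ if $\rho_j=0$. Apply Lemma 3 with $p_j=\pi_j/2$, and let $\mathcal R=\mathcal R_0\cup T$. This set does not depend on $\lambda$.

By optimality of $\mathbf w_{\mathcal R}$ on $\mathcal S_{\mathcal R}$, the loss has a subgradient $-\mathbf g$ at $\mathbf w_{\mathcal R}$ such that
$$\mathbf g=\lambda\mathbf w_{\mathcal R}+\mathbf u,\qquad\mathbf u=Q_{\mathcal R}\mathbf g .$$
Thus $-\mathbf u$ is a subgradient of $F$ at $\mathbf w_{\mathcal R}$, and strong convexity gives
$$F(\mathbf w_{\mathcal R})-F(\mathbf w^*)\le\frac{\|\mathbf u\|^2}{2\lambda}.\tag{8}$$

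The vector $\mathbf g$ is an average over $\mathcal P$ of the differences $\phi_i-\phi_j$, each multiplied by a number in $[0,1]$. Hence $\mathbf g=\sum_jc_j\phi_j$, where $\sum_jc_j=0$, $|c_j|\le\pi_j$, and $c_j\le0$ on $I_-$. By (3), $\langle\mathbf g,\Pi\rangle=-\sum_jc_j\rho_j$. Therefore
$$\sum_j|c_j|\rho_j\le\langle\mathbf g,\Pi\rangle+2\bar\rho\le\sqrt r\,\|\mathbf g\|+2\bar\rho .$$
Since $\mathbf u\perp\mathcal S_{\mathcal R}$, Cauchy–Schwarz and Lemma 3 give
$$\|\mathbf u\|^2=\sum_jc_j\sqrt{8\rho_j}\,\langle\mathbf u,\mathbf v_j\rangle\le\Big(8\sum_j|c_j|\rho_j\Big)^{1/2}\Big(\frac2n\Big)^{1/2}\|\mathbf u\|.$$
Combining the last two displays,
$$\|\mathbf u\|^2\le\frac{16}n\big(\sqrt r\,\|\mathbf g\|+2\bar\rho\big).\tag{9}$$

Strong convexity on $\mathcal S_{\mathcal R}$ implies $1=F(0)\ge F(\mathbf w_{\mathcal R})+\frac\lambda2\|\mathbf w_{\mathcal R}\|^2\ge\lambda\|\mathbf w_{\mathcal R}\|^2$. Consequently,
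$$\|\mathbf g\|\le\sqrt{\lambda+\|\mathbf u\|^2}\le\sqrt\lambda+\frac{\|\mathbf u\|^2}{2\sqrt\lambda}.$$
If $16\sqrt r/n\le\sqrt\lambda$, then (9) yields $\|\mathbf u\|^2\le\frac{32}n(\sqrt{r\lambda}+2\bar\rho)$, and (6) follows from (8). Otherwise the right side of (6) exceeds $1\ge F(\mathbf w_{\mathcal R})$, and (6) is immediate.

For the last claim, take $V=\operatorname{span}\{\psi_i:i\in I_+\}$, so that $\bar\rho=0$, and apply (1). □

Unlike the bound of Tayal et al. (2018), inequality (7) tends to zero at a rate independent of the size of the majority class. For objective error $\epsilon$, it requires $O(m_+^2+\sqrt{m_+/\lambda}/\epsilon)$ centers. This improves on the general $O(1/(\lambda\epsilon))$ when $\lambda\ll m_+^{-2}$.

The form (6) also covers a large but concentrated rare class, which is the setting that motivated RankRC. If $\bar\rho\le\sqrt{r\lambda}$ for some subspace of dimension $r$, then $r$ replaces $m_+$ in this count. The majority class remains arbitrary.

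## 4. Lower Bounds for the Gaussian Kernel

In this section $k(\mathbf x,\mathbf x')=\exp(-\|\mathbf x-\mathbf x'\|^2/2)$. Rescaling the data covers any other bandwidth. All our points lie on a unit sphere, where $k(\mathbf x,\mathbf x')=e^{\langle\mathbf x,\mathbf x'\rangle-1}$. We can therefore use the feature map
$$\phi(\mathbf x)=e^{-1/2}\bigoplus_{l\ge0}\frac{\mathbf x^{\otimes l}}{\sqrt{l!}}.\tag{10}$$
The polynomial $\langle U,\mathbf x^{\otimes l}\rangle$ is then represented by a vector of norm $\sqrt{e\,l!}\,\|U\|$. Vectors and tensors carry the Euclidean norm, and the matrices below carry the spectral norm.

### 4.1. Too few centers rank at chance level

We surround each rare point by a small random cloud of majority points. A quadratic hypothesis separates the rare points from their clouds. In contrast, every sparse expansion has a dominant linear part, which pushes about half of the cloud points up and half down. The approximate linearity of such kernels in high dimension is well known (El Karoui, 2010). Here we need it uniformly over all sparse expansions.

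**Theorem 5.** *For every $\epsilon\in(0,1/2)$ there are $c>0$ and $m_0$ with the following property. For all $m_+\ge m_0$ and $0<\gamma\le c/\sqrt{m_+}$, there is a biclass dataset with $m_+$ rare points and Gaussian margin $\gamma$ such that, whenever*
$$|\mathcal R\cap I_-|\le\frac{c\sqrt{m_+}}\gamma,$$
*every hypothesis in $\mathcal S_{\mathcal R}$ has AUC at most $1/2+\epsilon$.*

PROOF. Write $p=m_+$. Let $L\ge18$ be a large integer that depends only on $\epsilon$; the requirements on it appear in Steps 1 and 5. Choose $\eta\in(0,1/100]$ with $(eL/\eta)^\eta\le e^{1/100}$. Set $c=\eta/(76L)$ and take $m_0\ge\max\{L,1/\eta\}$ sufficiently large. Define
$$s=\Big\lfloor\frac1{38L\gamma\sqrt p}\Big\rfloor,\quad d=ps,\quad M=Ls,\quad N=pM=Ld,\quad t=M^{-1/2}.$$
Then $s\ge2$, $36\le M\le d$, $d-p\ge d/2$, and $\eta d\ge\max\{1,c\sqrt p/\gamma\}$. Partition $\{1,\dots,N\}$ into blocks $J_1,\dots,J_p$ of size $M$, and let $i(j)$ be the block containing $j$.

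*Step 1: a random matrix.* Let $G$ be a $d\times N$ matrix of independent standard normal entries, with columns $\mathbf g_j$. Let $G'$ consist of its last $d-p$ rows. A set as a subscript selects columns, and $\Phi$ is the standard normal distribution function. We claim that the following hold together with positive probability.

(a) $\|G\|\le3\sqrt N$, and $\|G_{J_i}\|\le3\sqrt d$ for all $i$.

(b) If $|T|\le\eta d$, then $\|G_T\|\le3\sqrt d$ and $\|G'_T\boldsymbol\beta\|\ge\frac14\sqrt d\,\|\boldsymbol\beta\|$ for all $\boldsymbol\beta$.

(c) For all unit vectors $\mathbf u\in\mathbb R^d$ and all $\boldsymbol\theta\in\mathbb R^p$,
$$\frac1N\sum_j\mathbb I\big[\langle\mathbf u,\mathbf g_j\rangle\le\theta_{i(j)}\big]\le\frac1p\sum_i\Phi(\theta_i)+\frac\epsilon3 .$$

The singular values of an $a\times b$ standard Gaussian matrix with $a\ge b$ lie within $\sqrt b+\tau$ of $\sqrt a$, except with probability $2e^{-\tau^2/2}$ (Davidson and Szarek, 2001). Hence (a) fails with probability at most $2(p+1)e^{-d/2}$. For (b), take $\tau=0.3\sqrt d$ and note that $2^{-1/2}-0.1-0.3>1/4$. There are at most $(eL/\eta)^{\eta d}\le e^{d/100}$ sets $T$, so (b) fails with probability at most $4e^{-0.035d}$. These two probabilities sum to less than $1/2$ when $m_0$ is large.

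The indicators in (c) are homogeneous halfspaces in $\mathbb R^{d+p}$, evaluated at $\mathbf g_j$ extended by the indicator vector of its block. By Sauer's lemma they produce at most $S=(eL/2)^{2d}$ patterns on any $N$ points. The expected largest deviation of their average from its mean is therefore at most $2\sqrt{2\ln(2S)/N}$. This is the Vapnik–Chervonenkis inequality (Devroye and Lugosi, 2001, Chapter 3), whose symmetrization proof requires only independence of the points. The bound is $O(\sqrt{\ln L/L})$. For large $L$, Markov's inequality gives (c) with probability at least $1/2$.

Fix a matrix $G$ satisfying (a)–(c).

*Step 2: the data and their margin.* The rare points are the first $p$ coordinate vectors $\mathbf a_1,\dots,\mathbf a_p$ of $\mathbb R^d$. Let $\tilde{\mathbf g}_j$ be $\mathbf g_j$ with coordinate $i(j)$ set to zero. The majority points are
$$\mathbf z_j=\sqrt{1-t^2\|\tilde{\mathbf g}_j\|^2/d}\;\mathbf a_{i(j)}+\frac t{\sqrt d}\,\tilde{\mathbf g}_j .$$
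These are well-defined unit vectors, because (a) gives $t^2\|\tilde{\mathbf g}_j\|^2/d\le9t^2\le1/4$.

Consider $h(\mathbf x)=\sum_i\langle\mathbf a_i,\mathbf x\rangle^2$, which by (10) is represented with norm $\sqrt{2ep}$. It equals 1 at every rare point. Property (b) with $T=\{j\}$ gives $h(\mathbf z_j)\le1-t^2/16$. The data therefore have margin at least
$$\frac{t^2}{16\sqrt{2ep}}\ge\frac1{38Ls\sqrt p}\ge\gamma .$$

*Step 3: norms of difference matrices.* Let $\Delta_j=\mathbf z_j-\mathbf a_{i(j)}$, and let $W_l$ be the matrix with columns $\mathbf z_j^{\otimes l}-\mathbf a_{i(j)}^{\otimes l}$. We have $\|\Delta_j\|^2\le18t^2$, so $\|\Delta_j\|\le\min\{1,5/\sqrt L\}$. Also,
$$W_1=\frac t{\sqrt d}\,G-\Omega,$$
where column $j$ of $\Omega$ is $\omega_j\mathbf a_{i(j)}$ and $|\omega_j|\le9t^2+t|\langle\mathbf g_j,\mathbf a_{i(j)}\rangle|/\sqrt d$. Columns of $\Omega$ in different blocks are orthogonal. By (a), $\|\Omega\|\le9t^2\sqrt M+3t=12t$. For every block $J_i$ and every $|T|\le\eta d$, it follows that
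$$\|(W_1)_{J_i}\|\le15t,\qquad\|(W_1)_T\|\le15t,\qquad\|W_1\|\le15t\sqrt L .\tag{11}$$

We use the following fact. If $B$ has columns $\mathbf b_j$ and $\|\mathbf c_j\|\le\tau$, then the matrix with columns $\mathbf b_j\otimes\mathbf c_j$ has norm at most $\tau\|B\|$. Indeed, summing over the coordinates of the second factor gives
$$\Big\|\sum_j\beta_j\,\mathbf b_j\otimes\mathbf c_j\Big\|^2\le\|B\|^2\sum_j\beta_j^2\|\mathbf c_j\|^2 .$$

For $l\ge2$, expand $(\mathbf a_{i(j)}+\Delta_j)^{\otimes l}-\mathbf a_{i(j)}^{\otimes l}$. This writes $W_l$ as a sum of $2^l-1$ matrices, one for each pattern of factors containing at least one $\Delta_j$.

- If the pattern also contains $\mathbf a_{i(j)}$, then columns in different blocks are orthogonal. The fact and (11) bound the norm by $15t$.
- The remaining matrix has columns $\Delta_j^{\otimes l}$. Its norm is at most $15t\sqrt L\cdot5/\sqrt L=75t$.

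Hence
$$\|W_l\|\le75\cdot2^l\,t,\qquad l\ge2.\tag{12}$$
The constant here does not depend on $L$.

*Step 4: sparse hypotheses are nearly linear on the clouds.* Let $T$ index the majority centers, so that $|T|\le\eta d$. On the sphere, every hypothesis in $\mathcal S_{\mathcal R}$ can be written as
$$f(\mathbf x)=\sum_i\alpha_ie^{\langle\mathbf a_i,\mathbf x\rangle}+\sum_{j\in T}\beta_j\big(e^{\langle\mathbf z_j,\mathbf x\rangle}-e^{\langle\mathbf a_{i(j)},\mathbf x\rangle}\big)=\sum_i\alpha_i+\sum_{l\ge1}\frac{\langle U_l,\mathbf x^{\otimes l}\rangle}{l!},$$
where $U_l=\sum_i\alpha_i\mathbf a_i^{\otimes l}+(W_l)_T\boldsymbol\beta$.

The last $d-p$ coordinates of $U_1$ equal $tG'_T\boldsymbol\beta/\sqrt d$. By (b) and (11),
$$t\|\boldsymbol\beta\|\le4\|U_1\|,\qquad\|\boldsymbol\alpha\|\le\|U_1\|+15t\|\boldsymbol\beta\|\le61\|U_1\|.$$
If $U_1=0$, then $f=0$ and its AUC is $1/2$. Otherwise, rescale $f$ by a positive factor so that $\|U_1\|=1$. Then (12) gives $\|U_l\|\le361\cdot2^l$ for $l\ge2$.

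The vector with entries $f(\mathbf z_j)-f(\mathbf a_{i(j)})$ equals $\sum_{l\ge1}W_l^TU_l/l!$. Its distance from $tG^TU_1/\sqrt d$ is at most
$$12t+75\cdot361\,t\sum_{l\ge2}\frac{4^l}{l!}=C t,$$
where $C$ is an absolute constant. With $\nu_i=\sqrt d\,f(\mathbf a_i)/t$, we obtain
$$\frac{\sqrt d}t\,f(\mathbf z_j)=\nu_{i(j)}+\langle U_1,\mathbf g_j\rangle+\xi_j,\qquad\sum_j\xi_j^2\le C^2d.\tag{13}$$

*Step 5: counting pairs.* Require $L\ge27C^2/\epsilon^3$. Since $N=Ld$, (13) shows that at most $\epsilon N/3$ indices have $|\xi_j|>\epsilon/3$. For every other index $j$, the inequality $f(\mathbf z_j)\le f(\mathbf a_{i'})$ implies
$$\langle U_1,\mathbf g_j\rangle\le\nu_{i'}-\nu_{i(j)}+\epsilon/3 .$$
Apply (c) for each $i'$ and average over $i'$. This gives
$$\operatorname{AUC}(f)\le\frac{2\epsilon}3+\frac1{p^2}\sum_{i,i'}\Phi\Big(\nu_{i'}-\nu_i+\frac\epsilon3\Big)\le\frac12+\epsilon,$$
where we used that $\Phi$ is 1-Lipschitz and $\Phi(x)+\Phi(-x)=1$. □

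On this dataset, RankRC has AUC at most $1/2+\epsilon$ for every $\lambda$. By (2), the AUC of RankSVM tends to 1 as $\lambda\to0$. Since $\gamma$ can be arbitrarily small, no budget that depends on $m_+$ alone can repair this.

### 4.2. The distance to RankSVM

The next example shows that the dependence of the norm bound (7) on $m_+$, $\lambda$ and $n$ is optimal. It uses equicorrelated points, a device familiar from lower bounds for column selection (Boutsidis et al., 2014).

**Theorem 6.** *Let $m_+\ge1$, $0<\lambda\le1/(4m_+)$, and let $n\ge\sqrt{m_+/\lambda}$ be an integer. There is a biclass dataset with $m_+$ rare points such that, for the Gaussian kernel and every $\mathcal R$ with $|\mathcal R\cap I_-|\le n$,*
$$\|\mathbf w_{\mathcal R}-\mathbf w^*\|\ge\frac{m_+^{1/4}}{9\lambda^{3/4}\sqrt n},\qquad F(\mathbf w_{\mathcal R})-F(\mathbf w^*)\ge\frac{\sqrt{m_+/\lambda}}{162\,n}.$$

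PROOF. Put $p=m_+$, $b=\sqrt{\lambda p}/2\le1/4$ and $\theta=\sqrt{1-b-b^2}$. Choose an integer $M\ge\max\{2n,2/b\}$. Take orthonormal vectors $\mathbf a_i,\mathbf u_i,\mathbf v_{ij}$ for $i\le p$ and $j\le M$. The rare points are the $\mathbf a_i$, and the majority points are
$$\mathbf z_{ij}=\theta\,\mathbf a_i+b\,\mathbf u_i+\sqrt b\,\mathbf v_{ij}.$$

Let $\mathbf g=\frac1p\sum_i\big(\phi(\mathbf a_i)-\frac1M\sum_j\phi(\mathbf z_{ij})\big)$. The kernel is constant between groups with different $i$, and the weights in each group sum to zero. Thus the terms of this sum are orthogonal, and
$$p\|\mathbf g\|^2=2(1-e^{\theta-1})-(1-e^{-b})+\frac{1-e^{-b}}M .$$
The inequality $1-\sqrt{1-y}\le(y+y^2)/2$, with $y=b+b^2\le5b/4$, bounds the first term by $b+2.6b^2$. Also $1-e^{-b}\ge b-b^2/2$, and the last term is at most $b^2/2$. Hence $\|\mathbf g\|^2\le4b^2/p=\lambda$.

By symmetry, $\langle\mathbf g,\phi(\mathbf a_{i'})-\phi(\mathbf z_{ij})\rangle$ is the same for all pairs, so it equals its average $\|\mathbf g\|^2$. At $\mathbf g/\lambda$, every pair therefore has score difference at most 1. It follows that $-\mathbf g$ is a subgradient of the loss there, and $\mathbf w^*=\mathbf g/\lambda$.

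Let $T$ index the majority centers, and consider the linear function
$$\mathbf x\mapsto\Big\langle\sum_i\mathbf u_i-\sqrt b\sum_{(i,j)\in T}\mathbf v_{ij},\ \mathbf x\Big\rangle .$$
It vanishes at all rare points and all centers, and equals $b$ at the other majority points. Its representing vector $\boldsymbol\zeta$ is thus orthogonal to $\mathcal S_{\mathcal R}$, and $|\langle\boldsymbol\zeta,\mathbf g\rangle|\ge b/2$. Since $p=2b\sqrt{p/\lambda}\le2bn$, (10) gives $\|\boldsymbol\zeta\|^2\le e(p+bn)\le3ebn$. Therefore
$$\|\mathbf w_{\mathcal R}-\mathbf w^*\|^2\ge\frac{\langle\boldsymbol\zeta,\mathbf w^*\rangle^2}{\|\boldsymbol\zeta\|^2}\ge\frac b{12e\lambda^2n}\ge\frac{\sqrt p}{81\lambda^{3/2}n}.$$
The second claim follows from (1). □

Theorems 4 and 6 agree up to absolute constants when $\lambda\le1/(4m_+)$ and the total budget is at least $\max\{2m_+(m_++1),\sqrt{m_+/\lambda}\}$. This tightness concerns the norm and the objective. We do not claim it for the pointwise difference.

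## 5. The Worst-Case Number of Centers

Two elementary examples explain the remaining features of Theorem 2. The first shows that rarity does not help for general kernels. The second shows that the additive term is needed for some square kernels.

**Proposition 7.** *(i) For the linear kernel on the unit sphere and every $N\ge1$, there are biclass data with two rare points and margin $N^{-1/2}$ whose perfect ranking requires $N$ centers.*

*(ii) For the kernel $\langle\mathbf x,\mathbf x'\rangle^2$ on the unit sphere and every $1\le N\le\binom{m_+}2$, there are biclass data with $m_+$ rare points and margin $(2N)^{-1/2}$ whose perfect ranking requires $N$ centers.*

PROOF. Let $\mathbf a_0,\mathbf a_1,\dots$ be orthonormal.

(i) Take rare points $\pm\mathbf a_0$ and majority points $\mathbf a_1,\dots,\mathbf a_N$. The unit vector $-N^{-1/2}\sum_{j\ge1}\mathbf a_j$ gives the margin. A majority point that is not a center has score 0, the average of the two rare scores. The ranking is then not perfect.

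(ii) Take rare points $\mathbf a_1,\dots,\mathbf a_{m_+}$. For each of $N$ distinct pairs $\{i,j\}$, take the majority point $\mathbf z_{ij}=(\mathbf a_i+\mathbf a_j)/\sqrt2$. With $\phi(\mathbf x)=\mathbf x\mathbf x^T$,
$$\phi(\mathbf z_{ij})=\frac{\phi(\mathbf a_i)+\phi(\mathbf a_j)}2+\frac{X_{ij}}{\sqrt2},\qquad X_{ij}=\frac{\mathbf a_i\mathbf a_j^T+\mathbf a_j\mathbf a_i^T}{\sqrt2}.$$
The $X_{ij}$ are orthonormal and are orthogonal to every $\phi(\mathbf a_l)$. The unit vector $-N^{-1/2}\sum X_{ij}$ gives the margin. If $\mathbf z_{ij}$ is not a center, then $X_{ij}\perp\mathcal S_{\mathcal R}$. Its score is then the average of two rare scores, and the ranking is not perfect. □

Let $n^*(m_+,\gamma)$ be the smallest budget of centers that permits perfect ranking for every square kernel and every dataset with $m_+$ rare points and margin $\gamma$.

**Corollary 8.** *For all sufficiently large $m_+$ and all $0<\gamma\le1/2$,*
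$$n^*(m_+,\gamma)=\Theta\left(\min\left\{\frac1{\gamma^2},\ m_+^2+\frac{\sqrt{m_+}}\gamma\right\}\right),$$
*with absolute constants. If also $\gamma\le m_+^{-3/2}$, the worst case for the Gaussian kernel alone, over all dimensions, is $\Theta(\sqrt{m_+}/\gamma)$.*

PROOF. The perceptron applied to the vectors $\phi_i-\phi_j$ makes at most $4/\gamma^2$ updates, each of which adds at most two centers. Together with Theorem 2, this gives the upper bounds.

Proposition 7(ii) gives a lower bound of order $\min\{\gamma^{-2},m_+^2\}$. Let $c$ be the constant of Theorem 5 for $\epsilon=1/4$. If $\gamma>c/\sqrt{m_+}$, then $\gamma^{-2}=O(m_+)$ and this lower bound already suffices. Otherwise Theorem 5 supplies the further lower bound $c\sqrt{m_+}/\gamma$, and the larger of the two has the stated order.

Finally, $\gamma\le m_+^{-3/2}$ implies both $m_+^2\le\sqrt{m_+}/\gamma$ and, for large $m_+$, $\gamma\le c/\sqrt{m_+}$. The Gaussian claim follows from Theorems 2 and 5. □

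The lower bounds depend on the centers being training points, as they are in RankRC and in the column-based Nyström method. For the Gaussian kernel, let $V$ be spanned by the rare points. The hypothesis defined by $\Pi$ is a combination of products $q(\mathbf x_i,\cdot)q(\mathbf x_{i'},\cdot)$, and each product is a multiple of $k$ centered at the midpoint of $\mathbf x_i$ and $\mathbf x_{i'}$. These $\binom{m_++1}2$ synthetic centers rank perfectly any biclass dataset in which no point belongs to both classes.

## 6. Conclusion

A small rare class does reduce the number of kernel functions needed for ranking, but by less than the rare class representation assumes. For square kernels and fixed $m_+$, the dependence on the margin falls from $\gamma^{-2}$ to $\gamma^{-1}$, and the dependence on the regularization parameter falls from $\lambda^{-1}$ to $\lambda^{-1/2}$. For the Gaussian kernel, large $m_+$ and $\gamma\le m_+^{-3/2}$, a constant factor in the budget separates chance-level ranking from perfect ranking in the worst case.

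Several questions remain. For the Gaussian kernel alone, our bounds do not meet when $\gamma\gg m_+^{-3/2}$, since the $m_+^2$ term is shown to be necessary only for the quadratic kernel. The dimension of our examples grows as $\gamma$ or $\lambda$ decreases, so fixed-dimensional data may need fewer centers. Finally, the upper bounds establish that good subsets exist. We have not shown that they can be found within the $O(mm_+)$ cost of RankRC.
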